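# The Price of Monotonicity in the Max k-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the max $k$-armed bandit problem with generalized extreme value (GEV) payoffs, extrapolation gives regret that is polynomially small in the number $n$ of trials. It also lets an arm win trials by making its own payoffs worse. We determine the worst-case regret achievable by *monotone* strategies, which never reward this, including its leading constant. Suppose the location parameters lie in an interval of length $w$ and each shape parameter is zero or negative and bounded away from zero. Then the optimal regret is asymptotic to $w(1-\frac1k)\ln(k\lambda^2)/\lambda$ with $\lambda=\ln n$. If shapes may approach zero, the same formula holds with $\lambda=\ln\ln n$. A third version holds for heavy tails. In the first two cases we also show that no strategy, monotone or not, improves the order of the regret when a fixed number of arms compete for trials in equilibrium.

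**Keywords:** max $k$-armed bandit, strategic arms, minimax regret

## 1 Introduction

In the max $k$-armed bandit problem, a player divides $n$ trials among $k$ arms with unknown payoff distributions and keeps only the largest payoff. Typically the arms are randomized heuristics for an optimization problem, and the player keeps the best solution found.

Streeter and Smith [14] solve the problem for GEV arms by predicting $m_n$, the expected maximum of $n$ draws, from $m_1$, $m_2$ and $m_4$. For shape parameter zero, their formula is
$$m_n=m_1+(m_2-m_1)\log_2 n .$$
The coefficient of $m_1$ is negative. A heuristic that spoils its worst solutions lowers $m_1$ much more than $m_2$, and so it looks better. If the heuristics belong to vendors who are paid per run, the vendors are being paid to do worse.

We ask whether this can be repaired, and at what cost. Call a strategy *monotone* if lowering an arm's payoffs never increases its expected number of pulls. How small can the regret of a monotone strategy be?

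### 1.1 Summary of Results

As in [14], the parameters satisfy known bounds $|\mu|\le\mu_u$ and $\sigma_\ell\le\sigma\le\sigma_u$. We consider three classes of arms. Below, $m_n^*$ is the expected maximum of the best arm and $S_n$ is that of the strategy.

| Class | Shape $\xi$ | Regret | $w$ | $\lambda$ |
|---|---|---|---|---|
| $\mathcal C_1$ | $[\xi_\ell,-\xi^*]\cup\{0\}$ | $m_n^*-S_n$ | $2\mu_u$ | $\ln n$ |
| $\mathcal C_2$ | $[\xi_\ell,0]$ | $m_n^*-S_n$ | $2\mu_u$ | $\ln\ln n$ |
| $\mathcal C_3$ | $[\xi^*,\xi_u]$ | $\ln(m_n^*/S_n)$ | $\ln\min\{\frac{\sigma_u}{\sigma_\ell},1+\frac{2\mu_u\xi_u}{\sigma_\ell}\}$ | $\ln n$ |

- For $2\le k\le n^{o(1)}$, the least worst-case regret of a monotone strategy is
$$(1+o(1))\;w\Big(1-\frac1k\Big)\frac{\ln(k\lambda^2)}{\lambda}$$
in each class (Theorems 1 and 2). Without monotonicity, regret $n^{-1/3+o(1)}$ is achievable in all three.

- Suppose the arms may lower their payoffs and want to be pulled. In $\mathcal C_1$ and $\mathcal C_2$, with $k$ fixed, *every* strategy suffers at least $c_k-o(1)$ times this regret in *every* equilibrium, for a suitable prior. Here $c_k>1/20$, and $c_k\to1$ as $k\to\infty$ (Theorem 3).

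- In $\mathcal C_1$, estimating $m_n$ within $\epsilon$ by a nondecreasing function of the data takes $n^{\mu_u/(\mu_u+\epsilon)+o(1)}$ draws, against $O(\ln^2 n)$ in [14]. Theorem 4 covers all three classes.

The gap $\xi^*$ that separates $\mathcal C_1$ from $\mathcal C_2$ is a technical convenience in [14]. For monotone strategies it makes an exponential difference in $\lambda$.

### 1.2 Related Work

The problem is due to Cicirello and Smith [7]. After [14], Carpentier and Valko [6] and Achab et al. [1] treated second-order Pareto arms. Nishihara et al. [13] showed that the best arm cannot be matched without distributional assumptions. Bhatt et al. [4] and Baudry et al. [3] rank arms by order statistics, and prove that regret vanishes on a fixed instance with a dominant arm. The QoMax-ETC strategy of [3] is monotone, so our lower bound applies to it. Our bounds are uniform over a class, and the hard instances depend on $n$.

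Arms that withhold payoff were studied for the cumulative objective by Braverman et al. [5]. The closest work is that of Esmaeili et al. [9], who show that UCB and $\epsilon$-greedy already have a related monotonicity property. Babaioff et al. [2] prove a polynomial price of truthfulness in bandit auctions, where arms misreport bids.

Hydrologists know that small observations can strongly influence fitted flood quantiles [10]. Moitra et al. [12] showed, for community detection, that robustness to monotone changes can move a statistical threshold. Our index minimizes a functional over a confidence set, an idea found in Donoho [8]. Our use of Jensen's inequality in §5 is similar to an argument in [13].

### 1.3 Notation

We identify a distribution with its distribution function. For real $N>0$, the variable $M_N^G$ has distribution $G^N$, and $m_N^G=\mathbb E[M_N^G]$. We write $R\preceq P$ if $R(x)\ge P(x)$ for all $x$, and we put $L=\ln n$.

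Limits are taken as $n\to\infty$, with $k\ge2$ and $\ln k=o(L)$. Error terms are uniform over arms and strategies. The letter $c$ denotes a positive constant that may change from line to line.

## 2 Extreme Value Theory

Let $W$ be a standard Gumbel variable, so that $\mathbb P[W\le y]=\exp(-e^{-y})$. Its density $g$ and tail $H(y)=\mathbb P[W>y]$ satisfy
$$\tfrac12H(y)\le g(y)\le H(y)\le e^{-y}\qquad(y\ge0).\tag{2.1}$$

**Definition (GEV distribution).** *The GEV distribution $G$ with parameters $(\mu,\sigma,\xi)$ is the law of $q_G(W)$, where*
$$q_G(y)=\mu+\sigma\,\frac{e^{\xi y}-1}{\xi},$$
*read as $\mu+\sigma y$ when $\xi=0$.*

The variable $W+\ln N$ has distribution $\exp(-Ne^{-y})$, and $\mathbb E[e^{\xi W}]=\Gamma(1-\xi)$. This gives the following standard facts.

**Proposition 1.** *$M_N^G$ is distributed as $q_G(W+\ln N)$, which is GEV with scale $\sigma N^\xi$ and shape $\xi$. For $\xi<1$,*
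$$m_N^G=q_G(\ln N+\gamma_\xi),$$
*where $\gamma_\xi=\xi^{-1}\ln\Gamma(1-\xi)$ is smooth in $\xi$ and $\gamma_0$ is Euler's constant.*

## 3 The Monotone Max k-Armed Bandit Problem

Fix $\mu_u>0$, $0<\sigma_\ell<\sigma_u$ and $\xi_\ell<-\xi^*<0<\xi^*<\xi_u<\frac12$. Let $\mathcal C$ be one of the classes in §1.1. Let $\phi$ be the identity in $\mathcal C_1$ and $\mathcal C_2$, and let $\phi=\ln$ in $\mathcal C_3$. The *value* of an arm is $v(G)=\phi(m_n^G)$.

**Definition (strategy and regret).** *A strategy knows $n$, $k$ and $\mathcal C$, and makes $n$ adaptive, possibly randomized pulls. Let $N_i$ be the number of pulls of arm $i$. Following [14], let $M$ be the maximum of $0$ and the payoffs received, and let $S_n=\mathbb E[M]$. The regret on arms $G_1,\dots,G_k\in\mathcal C$ is $\max_iv(G_i)-\phi(S_n)$.*

**Definition (monotone strategy).** *A strategy is monotone if, for arbitrary distributions $G_1,\dots,G_k$, replacing $G_i$ by some $R\preceq G_i$ never increases $\mathbb E[N_i]$.*

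The distributions are arbitrary here because an arm that spoils its payoffs need not remain GEV.

Without monotonicity, all three classes are easy. The quantiles $q_G(0),q_G(1),q_G(2)$ determine the parameters through a Lipschitz map, and $v$ is $O(L^2)$-Lipschitz in the parameters. Sample quantiles from $n^{2/3}$ draws therefore estimate $v$ within $n^{-1/3+o(1)}$, except with probability $n^{-3}$. Committing to the best estimate gives regret $n^{-1/3+o(1)}$.

To describe what monotone strategies can learn, call $s=s(n)$ a *level* if $L-s\to\infty$ and $\liminf s/L>0$. In $\mathcal C_2$ we also require $s\sim L$. Put $\lambda(s)=s$ in $\mathcal C_1$ and $\mathcal C_3$, put $\lambda(s)=\ln s$ in $\mathcal C_2$, and define
$$B(s)=\frac{w\,(L-s)}{\lambda(s)} .$$
We will see that $B(s)$ is the uncertainty left in $v(G)$ after monotone use of all but the top $e^{-s}$ fraction of $G$. Note that $1/L=o(B(s))$. Finally, set
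$$\lambda=\lambda(L),\qquad D=\ln(k\lambda^2),\qquad \Lambda=wD/\lambda .$$
Then $D\to\infty$, $D=o(L)$ and $1/\lambda=o(\Lambda)$.

## 4 An Asymptotically Optimal Monotone Strategy

Our strategy uses a conservative estimate of $v$, which we construct in §4.1.

**Lemma 1.** *Let $t\le n$, $j\ge2$ and $0<z=o(1)$, and suppose the solution $s$ of $H(s)=j/t$ is a level. Among $t$ draws, let $y^+$ be the $j$th largest and $y^-$ the $\lceil\sqrt t\rceil$th smallest. There is a nondecreasing function $u=u(y^-,y^+)$ with the following property. For draws from any $G\in\mathcal C$, with probability at least $1-2e^{-cjz^2}-2e^{-c\sqrt t}$,*
$$0\le v(G)-u\le(1+o(1))B(s)+O(z)\quad\text{and}\quad 1-G(y^+)\le e^zj/t .$$

We call $u$ the *index* of the sample. The strategy computes indices with $j=\lceil\lambda^2D^2\rceil$ and $z=1/\lambda$.

> **Strategy $\mathcal M$:**
>
> 1. *(Screening)* Pull each arm $t_1=\lfloor n/(k\lambda)\rfloor$ times. Let $U$ be the set of arms whose index is within $2\Lambda$ of the largest.
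> 2. *(Exploration)* Pull each arm $i\in U$ another $t_2=\lfloor n/(kD)\rfloor$ times. Let $u_i$ be the index of these new draws.
> 3. *(Hedging)* On each remaining trial, pull the arm $i\in U$ that maximizes $u_i-\Lambda T_i/n$, where $T_i$ counts its pulls so far in this step. Break ties by label.

**Theorem 1.** *Strategy $\mathcal M$ is monotone, and its regret on any arms from $\mathcal C$ is at most $(1-\frac1k+o(1))\Lambda$.*

*Proof.* Draw the payoffs in advance, with one row per arm. Let $T\sim n$ be the length of step 3, and let $T_i$ now denote the final counts.

**Claim 1.** *With the other rows fixed, $N_i$ is a nondecreasing function of row $i$.*

*Proof of Claim 1.* Raise row $i$. If $i\notin U$ beforehand, then $N_i$ had its least possible value. Otherwise $i$ stays in $U$ and no arm joins $U$, so $T$ does not decrease. Step 3 selects the $T$ largest of the numbers $u_l-\Lambda a/n$, for $l\in U$ and $a=0,1,\dots$. The numbers belonging to arm $i$ have not decreased. All others are unchanged or removed. ∎

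Monotonicity follows by coupling. Now let $\mathcal A$ be the event that the conclusion of Lemma 1 holds for all $2k$ potential samples. Since $jz^2\ge D^2$ and $k\le e^D$, we have $\mathbb P[\mathcal A^c]\le e^{-cD^2}$. Let $*$ denote a best arm, and put $\Delta_i=v(G_*)-v(G_i)$ and $p_i=T_i/T$.

**Claim 2.** *On $\mathcal A$, every $i\in U$ has $\Delta_i\le4\Lambda$, and $\sum_ip_i\Delta_i\le(1-\frac1k+o(1))\Lambda$.*

*Proof of Claim 2.* The levels in steps 1 and 2 are
$$L-D-\ln\lambda-2\ln D+o(1)\quad\text{and}\quad L-D-3\ln D+o(1).$$
As $\ln\lambda\le D/2$, the indices underestimate by at most $2\Lambda$ in step 1, and by at most $(1+o(1))\Lambda$ in step 2. The first bound shows that $*\in U$ and that $\Delta_i\le4\Lambda$ on $U$.

If $T_i\ge1$, the last pull of arm $i$ shows that $u_i-\Lambda(T_i-1)/n\ge u_*-\Lambda T_*/n$. Therefore
$$\Delta_i\le u_*-u_i+(1+o(1))\Lambda\le(1+p_*-p_i+o(1))\Lambda .$$
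Finally, $\sum_{i\ne*}p_i(1+p_*-p_i)=1-\sum_ip_i^2\le1-\frac1k$. ∎

Step 2 is too long for its payoffs to be discarded, so we must count them despite their influence on step 3. Let $\mathcal F$ be generated by the draws of step 1 and the pairs $(y_i^-,y_i^+)$ of step 2. It determines $\mathcal A$, $U$ and the $T_i$.

**Claim 3.** *On $\mathcal A$, we have $\phi(\mathbb E[M\mid\mathcal F])\ge v(G_*)-(1-\frac1k+o(1))\Lambda$.*

*Proof of Claim 3.* Given $\mathcal F$, the top $j-1$ draws of arm $i$ in step 2 form an independent sample from $G_i$ conditioned to exceed $y_i^+$. Put $\rho_i=1-G_i(y_i^+)$ and $t'=(1-1/j)e^{-z}t_2$. The conditional probability that all its step 2 draws are at most $x$ is zero for $x<y_i^+$. Otherwise it is
$$\Big(1-\frac{1-G_i(x)}{\rho_i}\Big)^{j-1}\le G_i(x)^{(j-1)/\rho_i}\le G_i(x)^{t'},$$
by Bernoulli's inequality and Lemma 1.

Let $N=\sum_{i\in U}(t'+T_i)=n(1-O(1/\lambda))$ and $\pi_i=(t'+T_i)/N$. By the AM–GM inequality,
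$$\mathbb P[M\le x\mid\mathcal F]\le\prod_{i\in U}G_i(x)^{\pi_iN}\le\sum_{i\in U}\pi_iG_i(x)^N .$$
Thus $\mathbb E[M\mid\mathcal F]\ge\sum_i\pi_im_N^{G_i}$. Proposition 1 gives $\phi(m_N^{G_i})=v(G_i)-O(1/\lambda)$. Since $\phi$ is concave, it remains to bound $\sum_i\pi_i\Delta_i$. By Claim 2, this sum is at most
$$4\Lambda kt_2/N+\sum_ip_i\Delta_i\le(1-\tfrac1k+o(1))\Lambda.\qquad∎$$

It remains to account for $\mathcal A^c$. In $\mathcal C_3$, since $M\ge0$, this event adds at most $-\ln\mathbb P[\mathcal A]=o(\Lambda)$ to the regret.

In the other classes, $M$ is at least the maximum $M'$ of the best arm's step 1 draws. By Proposition 1, $m_n^*-M'$ has mean $O(D)$ and variance $O(1)$. By Cauchy–Schwarz, $\mathcal A^c$ contributes $O(De^{-cD^2})=o(\Lambda)$. ∎

### 4.1 Estimating $m_n$ Monotonically

The index rests on the following comparison. Put $z_0=L^{-1/2}$.

**Lemma 2.** *Let $s$ be a level, let $r=-\ln L+O(1)$, and let $0<z=o(1)$. If $P,Q\in\mathcal C$ satisfy*
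$$q_P(s+z)\ge q_Q(s-z)\quad\text{and}\quad q_P(r+z_0)\ge q_Q(r-z_0),$$
*then $v(Q)-v(P)\le(1+o(1))B(s)+O(z)$.*

*Proof.* See Appendix A. ∎

*Proof of Lemma 1.* Define $r$ by $\mathbb P[W\le r]=\lceil\sqrt t\rceil/t$. Since $\ln t=\Theta(L)$, we have $r=-\ln L+O(1)$. Set
$$u=\min\{v(P):P\in\mathcal C,\ q_P(s+z)\ge y^+,\ q_P(r+z_0)\ge y^-\},$$
with $u=\max_{\mathcal C}v$ if no $P$ is feasible. Raising $y^\pm$ shrinks the feasible set, so $u$ is nondecreasing.

Write $y^\pm=q_G(W^\pm)$. By (2.1), moving $s$ by $z$ changes $H(s)$ by a factor between $e^{z/2}$ and $e^z$. Moving $r$ by $z_0$ changes $\mathbb P[W\le r]$ by a factor $e^{\Theta(\sqrt L)}$. Chernoff bounds for the numbers of draws beyond these four points give
$$|W^+-s|\le z\quad\text{and}\quad|W^--r|\le z_0$$
with the stated probability.

On this event, $1-G(y^+)\le e^zj/t$. Also $G$ is feasible, so $u\le v(G)$. Every feasible $P$ satisfies the hypotheses of Lemma 2 with $Q=G$, which bounds $v(G)-u$. ∎

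## 5 Lower Bounds

The obstacle is that a worse arm can pass for a better one by lowering its payoffs.

**Definition (imitation).** *$P$ imitates $Q$ at cost $K$ if there are distributions $R\preceq P$ and $R'$ with $\mathrm{TV}(R,R')\le n^{-2}$ and $\mathrm{KL}(R'\|Q)\le K$.*

In $\mathcal C_1$, $\mathcal C_2$ and $\mathcal C_3$ respectively, let $Q$ have parameters
$$(-\mu_u,\sigma_u,0),\qquad(-\mu_u,\sigma_\ell,0),\qquad(-\mu_u,\sigma_\ell,\xi_u),$$
and let $b$ be $\sigma_u$, $\sigma_\ell$ and $\xi_u$. In each case the derivative of $\phi(q_Q(y))$ tends to $b$ as $y\to\infty$. Write $G^{[x]}$ for $G$ conditioned on $(-\infty,x]$.

**Lemma 3.** *For every level $s$ there are $P\in\mathcal C$, $\eta\sim w/(b\lambda(s))$ and $K=O(\eta^2e^{-s})$ such that:*

*(a) if $y\ge s'\ge s$ and $d=\eta(s'-s)$, then $q_P(y+d)\le q_Q(y)$;*

*(b) $v(Q)-v(P)\ge(1-o(1))B(s)$;*

*(c) $P^{[x]}$ imitates $Q^{[x]}$ at cost $K$ whenever $q_Q(s)\le x\le\infty$.*

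*Proof.* See Appendix A. ∎

**Lemma 4.** *Let $R,R',Q,K$ be as in the definition of imitation. Suppose an adaptive procedure draws $N\le n$ times from a source, and $\mathbb E[N]\le\nu$ when the source is $R$. Then, when the source is $Q$,*
$$\mathbb E[N]\le\nu+1+n\sqrt{K(\nu+1)} .$$

*Proof.* Runs with $R$ and $R'$ can be coupled to agree except with probability $1/n$. So $\mathbb E[N]\le\nu+1$ under $R'$. The divergence between the runs with $R'$ and $Q$ equals $\mathbb E_{R'}[N]\,\mathrm{KL}(R'\|Q)$ by the chain rule [11, Lemma 15.1]. Now apply Pinsker's inequality. ∎

### 5.1 Monotone Strategies

**Theorem 2.** *Every monotone strategy has regret at least $(1-\frac1k-o(1))\Lambda$ on some arms from $\mathcal C$.*

*Proof.* Fix $\epsilon\in(0,\frac12)$. Apply Lemma 3 with $s=L-(1-\epsilon)D$ and $s'=L-\epsilon D$, so that
$$K=O(e^{-\epsilon D}k/n),\qquad bd\sim(1-2\epsilon)\Lambda .\tag{5.1}$$
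Put $x'=q_Q(s')>0$. Let $I_i$ be the instance in which arm $i$ is $Q$ and all others are $P$.

Counting pulls in $I_i$ would not give the sharp constant, because a strategy may save arm $i$ for the runs in which it is most useful. We count pulls in conditioned instances instead.

**Claim 1.** *For $x\ge x'$, let $\mathbb E^x$ denote expectation when each arm $G_l$ is replaced by $G_l^{[x]}$. Then*
$$\mathbb P[M\le x]\ge\prod_lG_l(x)^{\mathbb E^x[N_l]} .$$

*Proof of Claim 1.* On runs with all payoffs at most $x$, the original law has density $\prod_lG_l(x)^{N_l}$ with respect to the new law. So $\mathbb P[M\le x]=\mathbb E^x[\prod_lG_l(x)^{N_l}]$. Apply Jensen's inequality. ∎

**Claim 2.** *There is $\theta=\frac1k+O(e^{-\epsilon D/2})$ such that, with $\kappa=\theta+(1-\theta)e^{-d}$,*
$$\frac1k\sum_i\mathbb P_{I_i}[M\le x]\ge Q(x)^{\kappa n}\qquad\text{for all }x\ge x'.$$

*Proof of Claim 2.* Let $\nu_i$ be the expected number of pulls of arm $i$ when all arms are $P^{[x]}$, so that $\sum_i\nu_i=n$. Let $E_i=\mathbb E^x_{I_i}[N_i]$. Monotonicity, Lemma 3(c) and Lemma 4 give $E_i\le\nu_i+1+n\sqrt{K(\nu_i+1)}$. By concavity,
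$$\frac1k\sum_iE_i\le\frac nk+1+n\sqrt{K\Big(\frac nk+1\Big)}=:\theta n ,$$
and (5.1) shows that $\theta$ has the stated form.

Lemma 3(a) implies $P(x)\ge Q(x)^{e^{-d}}$. Hence Claim 1 gives
$$\mathbb P_{I_i}[M\le x]\ge Q(x)^{E_i+(n-E_i)e^{-d}}.$$
The right side is convex and decreasing in $E_i$, so averaging proves the claim. ∎

Integrating Claim 2, we find an instance $I_i$ on which
$$S_n\le m_{\kappa n}^Q+\mathbb E[(x'-M_{\kappa n}^Q)^+].$$
Put $a=\epsilon D+\ln\kappa$. Since $\kappa\ge e^{-d}$ and $d=o(D)$, we have $a\ge\epsilon D/2$ for large $n$. As $q_Q$ is convex,
$$\mathbb E[(x'-M_{\kappa n}^Q)^+]\le q_Q'(s')\,\mathbb E[(-a-W)^+]\le q_Q'(s')\exp(-e^a)=q_Q'(s')\,o(1/\lambda).\tag{5.2}$$
Here $q_Q'(s')=b$ in $\mathcal C_1$ and $\mathcal C_2$, and $q_Q'(s')=O(m^Q_{\kappa n})$ in $\mathcal C_3$. In every case the regret is at least $(b+o(1))\ln(1/\kappa)-o(\Lambda)$.

Finally,
$$\ln(1/\kappa)=d-\ln\big(1+\theta(e^d-1)\big)\ge d\,(1-\theta e^d).$$
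Since $d=o(D)$, we have $\theta e^d=e^d/k+o(1)$. Since $d=O(\lambda^{-1}\ln k)+o(1)$, we have $(e^d-1)/k\to0$. By (5.1), the regret is at least $(1-2\epsilon)(1-\frac1k-o(1))\Lambda$. Let $\epsilon\to0$. ∎

### 5.2 Arbitrary Strategies in Equilibrium

A player might hope to give up monotonicity and instead detect or correct for manipulation. To test this, consider the following game.

The strategy is announced. The distributions of the arms are drawn independently from a common prior on $\mathcal C$, and each arm privately learns its own. When pulled, an arm sees its true draw and delivers any payoff not exceeding it. It may base this choice on its own information and the public history. Arm $i$ maximizes $\mathbb E[N_i]$. Regret compares the delivered maximum with $m_n^*$ for the true distributions, averaged over the prior.

By Claim 1 of Theorem 1, honest delivery is a Bayes–Nash equilibrium under $\mathcal M$ for every prior. Define
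$$c_k=\sup_{0<p<1,\ h>0}\Big\{\big(1-(1-p)^k\big)(1-e^{-h})-ph\Big\}.$$
Taking $(p,h)=(\frac13,\frac12)$ shows that $c_k>\frac1{20}$. Taking $(p,h)=(k^{-1/2},k^{1/4})$ shows that $c_k\to1$.

**Theorem 3.** *Fix $k$, and let $\mathcal C$ be $\mathcal C_1$ or $\mathcal C_2$. For each $n$ there is a prior under which every strategy has regret at least $(c_k-o(1))\Lambda$ in every Bayes–Nash equilibrium.*

*Proof.* Fix $p,h,\epsilon$, and take $P,s',x',d$ from the proof of Theorem 2. Because $k$ is fixed, $d\to0$ and $Kn\to0$. Let each arm be $Q$ with probability $p$ and $P$ otherwise.

An arm of type $P$ can convert each draw into a draw from $R$ that is no larger, and then act as type $Q$ would on the converted draws. In equilibrium this gains nothing. Apply Lemma 4, regarding the strategy and the arms' policies together as one procedure. It gives
$$\mathbb E[N_i\mid G_i=Q]\le\mathbb E[N_i\mid G_i=P]+o(n).$$
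Hence $\sum_i\mathbb E[N_i\mid G_i=Q]\le n+o(n)$. So arms of type $Q$ receive at most $(p+o(1))n$ pulls in expectation.

Condition on the types. If all are $P$, the true draws are independent draws from $P$. The regret is then nonnegative, apart from the exponentially small effect of the floor $M\ge0$.

Otherwise, let $\theta n$ be the conditional expected number of pulls of type $Q$ arms. Generate the true draw on trial $t$ as $q_G(W_t)$, where $G$ is the arm pulled and the $W_t$ are independent copies of $W$. Let $y\ge s'$, $x=q_Q(y)$ and $\tau=e^{L-y}$.

By Lemma 3(a), we have $M\le x$ provided that every $W_t\le y+d$ and no pull of a type $Q$ arm has $W_t\in(y,y+d]$. In particular, $\mathbb P[M\le x]\ge Q(x)^n=e^{-\tau}$. Since $W_t$ is independent of the choice of arm on trial $t$, a union bound also gives
$$\mathbb P[M\le x]-Q(x)^n\ge e^{-\tau e^{-d}}-e^{-\tau}-\theta\tau d\ge\tau\big((1-e^{-d})e^{-\tau}-\theta d\big).$$

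The regret is the integral of the left side over all $x$. The range $x<x'$ contributes at least $-o(\Lambda)$, by (5.2) with $\kappa=1$. On $x\ge x'$ the integrand is nonnegative, so we keep only $\tau\le h$. Using $|dx|=b\,d\tau/\tau$, the regret is at least
$$bd\,\big(1-e^{-h}-\theta h-o(1)\big).$$
Averaging over the types gives $bd\,[(1-(1-p)^k)(1-e^{-h})-ph-o(1)]$. Now use (5.1), optimize over $p$ and $h$, and let $\epsilon\to0$ slowly. ∎

### 5.3 Monotone Estimators

The same lemmas determine the cost of estimation.

**Theorem 4.** *Fix $\epsilon>0$ and $\delta\in(0,\frac12)$. Let $t^*$ be the least number of draws for which some coordinatewise nondecreasing estimator $\bar v$ satisfies $\mathbb P[|\bar v-v(G)|<\epsilon]\ge1-\delta$ for all $G\in\mathcal C$. Then*
$$t^*=n^{w/(w+2\epsilon)+o(1)}\ \text{ in }\mathcal C_1\text{ and }\mathcal C_3,\qquad t^*=n\,(\ln n)^{-2\epsilon/w+o(1)}\ \text{ in }\mathcal C_2 .$$

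*Proof.* For fixed $\beta>0$, let $s$ solve $B(s)=\beta$. Then $s=wL/(w+\beta)$ in $\mathcal C_1$ and $\mathcal C_3$, and $s=L-(\beta/w+o(1))\ln L$ in $\mathcal C_2$.

If $\beta<2\epsilon$, apply Lemma 1 with $j=\lceil\ln L\rceil$, $z=j^{-1/3}$ and $t=\lceil je^s\rceil$. The estimator $u+\beta/2$ succeeds with probability tending to one.

If $\beta>2\epsilon$, take $P$ from Lemma 3. The event $\bar v\ge v(P)+\epsilon$ has probability at most $\delta$ under $P$, and hence under $R$. By Lemma 3(b), it has probability at least $1-\delta$ under $Q$. Thus $1-2\delta\le t^*n^{-2}+\sqrt{t^*K}$, which forces $t^*\ge e^s$ for large $n$.

Let $\beta\to2\epsilon$ from each side. ∎

## 6 Conclusions

For GEV arms, polynomially small worst-case regret is possible only for strategies that sometimes reward an arm for doing worse. We found the asymptotically exact regret of the best strategy that never does. For light and bounded tails, the same order of regret is unavoidable for any strategy once the arms compete for trials. The exact equilibrium constant for fixed $k$ lies between $c_k$ and $1-1/k$, and we have not determined it.

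## Appendix A

### Proof of Lemma 2

**Classes $\mathcal C_1$ and $\mathcal C_2$.** Put $f=q_P-q_Q$ and $L'=L+\gamma_0$. Since $q_G'(y)=\sigma e^{\xi y}$ and $\gamma_\xi-\gamma_0=O(|\xi|)$,
$$v(G)=q_G(L')+O(|\xi|e^{\xi L/2})=q_G(L')+O(1/L).$$
We have $f(0)\le w$, and the first hypothesis gives $f(s)\ge-2\sigma_uz$. It therefore suffices to prove
$$-f'(x)\le\frac{w+o(1)}{\lambda(s)}\qquad\text{for }s\le x\le L'.\tag{A.1}$$
If $\xi_Q\le-L^{-1/2}$, then $-f'(x)\le\sigma_ue^{-s/\sqrt L}$ and (A.1) holds. So assume $\xi_Q>-L^{-1/2}$.

In $\mathcal C_1$ this means $\xi_Q=0$. Then $q_P(s)\to\infty$, which forces $\xi_P=0$. So $f$ is linear, and $-f'\le(w+2\sigma_uz)/s$.

In $\mathcal C_2$ we have $\xi_Qr^2\to0$, so $q_Q(r-z_0)=\mu_Q+\sigma_Qr+o(1)$. Concavity gives $q_P(r+z_0)\le\mu_P+\sigma_Pr+o(1)$. The second hypothesis now yields
$$f'(0)=\sigma_P-\sigma_Q\le\alpha,\qquad\text{where }\alpha=\frac{w+o(1)}{\ln s}>0 .$$
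Fix $x\in[s,L']$ with $\beta=-f'(x)>0$. The function $f'/q_Q'=(\sigma_P/\sigma_Q)e^{(\xi_P-\xi_Q)y}-1$ is convex in $y$, and $q_Q'$ is nonincreasing. Hence, for $0\le y\le x$,
$$f'(y)\le q_Q'(y)\Big[\Big(1-\frac yx\Big)\frac{\alpha}{q_Q'(0)}-\frac yx\,\frac{\beta}{q_Q'(x)}\Big]\le\Big(1-\frac yx\Big)\alpha-\frac yx\,\beta .$$
Integrate over $[0,s]$ and use $f(s)-f(0)\ge-O(1)$. This gives
$$\beta\le(2x/s-1)\alpha+O(1/L)=(1+o(1))\alpha,$$
which is (A.1).

**Class $\mathcal C_3$.** Write $q_G(y)=\mu_G-A_G+A_Ge^{\xi_Gy}$, where $A_G=\sigma_G/\xi_G$. Put $\rho=\ln(A_P/A_Q)$ and $\omega=\xi_Q-\xi_P$. Taking logarithms in the first hypothesis gives $\omega s\le\rho+O(z)+o(1/L)$. By Proposition 1,
$$v(Q)-v(P)=\omega L-\rho+O(|\omega|)+o(1/L)\le\omega(L-s)+O(|\omega|+z)+o(1/L).$$
Since $L-s\to\infty$, we are done if $\omega\le0$.

Otherwise $0<\omega=O(1/L)$, and so $e^\rho\le\sigma_u/\sigma_\ell+o(1)$. Since $r\to-\infty$, the second hypothesis gives $\mu_P-A_P\ge\mu_Q-A_Q-o(1)$. As $A_Q\ge\sigma_\ell/\xi_u$, it follows that $e^\rho\le1+2\mu_u\xi_u/\sigma_\ell+o(1)$. Thus $\rho\le w+o(1)$ and $\omega\le(w+o(1))/s$, as required. ∎

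### Proof of Lemma 3

We take $q_P=q_Q\circ\psi$ for a suitable increasing concave function $\psi$.

**Claim 1.** *We can choose $\psi$ so that $P\in\mathcal C$, $\xi_P=\xi_Q+O(1/L)$, and*
$$\psi(s)=s,\qquad\psi(y)\ge y\ \text{ on }[-\ln L-1,\,s],\qquad\psi'(y)=(1-\eta)e^{-\zeta(y-s)},$$
*where $\eta\sim w/(b\lambda(s))$ and $0\le\zeta=O(\eta)$.*

*Proof of Claim 1.* In $\mathcal C_1$ and $\mathcal C_3$, take $\eta=w/(bs)$ and $\psi(y)=y-\eta(y-s)$. The parameters of $P$ are, respectively,
$$\big(\mu_u,\ (1-\eta)\sigma_u,\ 0\big)\quad\text{and}\quad\Big(-\mu_u+(e^w-1)\frac{\sigma_\ell}{\xi_u},\ (1-\eta)e^w\sigma_\ell,\ (1-\eta)\xi_u\Big).$$
By the definition of $w$, these lie in the class for large $n$.

In $\mathcal C_2$, put $\alpha=w/(b(\ln L+2))$ and
$$\psi(y)=\frac wb+(1+\alpha)\frac{1-e^{-\zeta y}}{\zeta},$$
so that $P$ has parameters $(\mu_u,(1+\alpha)\sigma_\ell,-\zeta)$. The equation $\psi(s)=s$ reads
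$$\frac{1-e^{-\zeta s}}{\zeta s}=\frac{1-w/(bs)}{1+\alpha}=1-(1+o(1))\alpha .$$
Its solution satisfies $\zeta s\sim2\alpha$. Hence $\psi'(s)=(1+\alpha)e^{-\zeta s}=1-\eta$ with $\eta\sim\alpha$. At $y=-\ln L-1$ we have $\psi(y)-y=\alpha-O(\zeta\ln^2L)>0$. By concavity, $\psi(y)\ge y$ from there up to $s$. ∎

**Parts (a) and (b).** Concavity gives $\psi(y)\le y-\eta(y-s)$ for all $y$. So $\psi(y+d)\le y$ for $y\ge s'$, which is (a). It also gives
$$\psi(L+\gamma_{\xi_P})\le L+\gamma_{\xi_Q}-(1-o(1))\eta(L-s).$$
Applying $\phi\circ q_Q$ and Proposition 1 proves (b).

**Part (c).** Let $R$ be the law of $q_Q(\min\{W,\psi(W)\})$, a variable that never exceeds $q_P(W)$. Let $R'$ be the law of the variable equal to $q_Q(W)$ when $W\le s$ and to $q_P(W)$ otherwise. These two variables can differ only when $W<-\ln L-1$, which has probability $n^{-e}$.

Put $\chi=-\ln\psi'$. For $y\ge s$ we have $0\le\chi(y)=O(\eta(1+y-s))$. By a change of variables,
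$$\begin{aligned}\mathrm{KL}(R'\|Q)&=\int_s^\infty g(y)\ln\frac{g(y)}{\psi'(y)\,g(\psi(y))}\,dy\\&=\int_s^\infty g(y)\Big[\chi(y)-\big(y-\psi(y)\big)+e^{-\psi(y)}-e^{-y}\Big]dy .\end{aligned}$$
Integration by parts gives $\int_s^\infty g(y)(y-\psi(y))\,dy=\int_s^\infty H(y)(1-e^{-\chi(y)})\,dy$. Using (2.1) and $\psi(y)\ge s$, we obtain
$$\mathrm{KL}(R'\|Q)\le\int_s^\infty H\,(\chi-1+e^{-\chi})\,dy+e^{-2s}\le\frac12\int_s^\infty e^{-y}\chi^2\,dy+e^{-2s}=O(\eta^2e^{-s}).$$

This proves (c) for $x=\infty$. For finite $x\ge q_Q(s)$, the three variables with laws $P$, $R$ and $R'$ are at most $x$ on the same event. That event contains $\{W\le s\}$, so it has probability at least $\frac12$. Conditioning on it gives
$$R^{[x]}\preceq P^{[x]}\quad\text{and}\quad\mathrm{TV}\big(R^{[x]},R'^{[x]}\big)\le2n^{-e}\le n^{-2}.$$
Finally, the chain rule gives $\mathrm{KL}(R'^{[x]}\|Q^{[x]})\le2\,\mathrm{KL}(R'\|Q)$. ∎
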